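# A short convergence proof for distributed primal-dual methods with conic constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Aybat and Yazdandoost Hamedani gave two decentralized methods for composite convex optimization under private conic constraints, one for static and one for time-varying networks. We reprove their main result: the iterates converge, and the suboptimality, infeasibility and consensus violation of the averages are $O(1/K)$, the last two weighted by multiplier norms. As in their proof, we assume a saddle point and local step-size conditions. In the time-varying case we also assume bounded domains, recurrent connectivity and a growing number of averaging rounds. Everything follows from one inequality that holds for an arbitrary dual update, so it covers exact and inexact averaging alike. Our constants are no larger than those of the original proof. In the time-varying case this comparison is for starting points in a ball that the original estimates tacitly require; other starting points enlarge one radius in the bound.

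## 1 Introduction

Consider agents $\mathcal N=\{1,\dots,N\}$, $N\ge2$, who communicate over an undirected network. Agent $i$ holds a matrix $A_i\in\mathbb R^{m_i\times n}$, a vector $b_i$, a closed convex cone $\mathcal K_i$, and a cost $\Phi_i=\rho_i+f_i$. Here $\rho_i$ is proper, closed and convex. The function $f_i:\mathbb R^n\to\mathbb R$ is convex, with an $L_i$-Lipschitz gradient on a convex set containing $\operatorname{dom}\rho_i$ and the agent's starting point. Together the agents solve

$$\min_{x\in\mathbb R^n}\ \sum_{i\in\mathcal N}\Phi_i(x)\quad\text{s.t.}\quad A_ix-b_i\in\mathcal K_i,\quad i\in\mathcal N. \tag{1}$$

The main result of [1] has two cases: Theorem 2.2 for the static algorithm DPDA-S, and Theorem 3.2 for the dynamic algorithm DPDA-D. We state them under the same numbers in Sections 2 and 3, and prove them in the appendix.

### 1.1 Previous Work

Both algorithms derive from the primal-dual method of Chambolle and Pock [2]. He and Yuan [3] viewed its basic form as a proximal point method in a suitable metric. Lu and Yang [4] used this view to give the shortest proof we know of the ergodic gap bound. Their inexact version assumes a bounded primal-dual region, which is not available here, and they do not treat convergence of the iterates. Condat [5] proved convergence under summable errors. Rasch and Chambolle [6] obtained gap rates under errors, using an additional recursion lemma to bound the iterates.

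A gap bound must still be converted into bounds on cost and feasibility. In [1] this is done by constructing test multipliers from cone decompositions. For DPDA-D, the one-step gap inequality is first derived again with a perturbed support function, and two auxiliary lemmas on sequences then control the errors.

Our argument is closer to the virtual-queue analysis of Yu and Neely [7], who treat inequality constraints with a different dual update. From them we take the plan of bounding the cost plus the squared accumulated violation, and of using an optimal multiplier only afterwards. Malitsky [8] analyzed the primal-dual method for linear equality constraints without dual variables. Our change of variables completes the square in the metric of [3]. The final compactness step is the standard quasi-Fejér argument [9], and the mixing estimate is Doeblin's argument in the network model of [10].

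**Contribution.** We write the dual step so that a shifted multiplier is *exactly* the accumulated constraint residual, however inaccurate the averaging is. The resulting inequality, Lemma 4.1, uses only the optimality of the primal step. Summing it bounds cost and infeasibility together. The proofs of Theorems 2.2 and 3.2 therefore need no gap function, dual averages, support functions, test multipliers, Schur complements, separate inexact descent lemma, or auxiliary lemmas on sequences. The same inequality recovers the preliminary Theorem 1.1 of [1], although for that exact gap bound alone we claim no gain over [4].

### 1.2 Preliminary

**Notations.** Norms are Euclidean or spectral. For symmetric $P$, write $\langle a,b\rangle_P=a^\top Pb$ and $\|a\|_P^2=\langle a,a\rangle_P$. The projection onto a closed convex set $S$ is $\mathcal P_S$, the distance to it is $d_S$, and $\mathcal K^\circ$ is the polar of a cone $\mathcal K$. For $\mathbf x=[x_i]_{i\in\mathcal N}$, put $\Phi(\mathbf x)=\sum_i\Phi_i(x_i)$, and define $\rho$ and $f$ likewise. Bars denote averages, as in $\bar{\mathbf x}^K=\frac1K\sum_{k=1}^K\mathbf x^k$.

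**Definition 1.** Given a matrix $A_0$ and a nonempty closed convex set $S_0$, which will express consensus, let

$$T\mathbf x=(A_0\mathbf x,A_1x_1,\dots,A_Nx_N),\qquad S=S_0\times S_1\times\dots\times S_N,\qquad S_i=b_i+\mathcal K_i\quad(i\in\mathcal N).$$

Dual vectors are written $\mathbf y=(y_0,\dots,y_N)=(\lambda,\theta_1,\dots,\theta_N)$. Given positive step-sizes $\tau_i$, $\kappa_i$ and $\kappa_0=\gamma$, set

$$D=\operatorname{diag}(\tau_i^{-1}I),\qquad L=\operatorname{diag}(L_iI),\qquad \Sigma=\operatorname{diag}(\kappa_jI)_{j=0}^N,\qquad H=D-T^\top\Sigma T.$$

Every method below has the following form, for $k\ge1$:

$$\mathbf x^k=\operatorname*{argmin}_{\mathbf x}\ \rho(\mathbf x)+\langle\nabla f(\mathbf x^{k-1})+T^\top\mathbf y^{k-1},\mathbf x\rangle+\tfrac12\|\mathbf x-\mathbf x^{k-1}\|_D^2, \tag{2a}$$

$$v^k=\Sigma^{-1}\mathbf y^{k-1}+T(2\mathbf x^k-\mathbf x^{k-1}),\qquad \mathbf y^k=\Sigma(v^k-w^k). \tag{2b}$$

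The methods differ only in the choice of $w^k$. Both distributed algorithms take $w_i^k=\mathcal P_{S_i}(v_i^k)$ for $i\in\mathcal N$. Since $\mathcal P_{\mathcal K^\circ}=I-\mathcal P_{\mathcal K}$, this choice reads

$$\theta_i^k=\mathcal P_{\mathcal K_i^\circ}\Big(\theta_i^{k-1}+\kappa_i\big(A_i(2x_i^k-x_i^{k-1})-b_i\big)\Big). \tag{3}$$

We call $(\mathbf x^*,\mathbf y^*)$ a *KKT pair* if $\mathbf x^*\in\operatorname{dom}\Phi$ and

$$\Phi(\mathbf x)-\Phi(\mathbf x^*)+\langle\mathbf y^*,T(\mathbf x-\mathbf x^*)\rangle\ge0\quad\text{for all }\mathbf x, \tag{4a}$$

$$T\mathbf x^*\in S,\qquad\langle\mathbf y^*,s-T\mathbf x^*\rangle\le0\quad\text{for all }s\in S. \tag{4b}$$

These are the saddle points in terms of which the bounds of [1] are stated; see also Remark 3.2.

**Assumption 1.1.** A KKT pair exists.

Given a KKT pair, we measure constraint violation by $\Psi(w)=\sum_{j=0}^N\|y_j^*\|\,d_{S_j}(w_j)$.

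**Theorem 1.1.** *Let Assumption 1.1 hold and $H\succeq L$. Suppose the iterates satisfy (2), and that numbers $\delta_k\ge0$ satisfy*

$$\langle\mathbf y^k,s-w^k\rangle\le\delta_k\quad\text{for all }s\in S,\ k\ge1. \tag{5}$$

*(a) For every KKT pair and every $K\ge1$,*

$$\max\big\{|\Phi(\bar{\mathbf x}^K)-\Phi(\mathbf x^*)|,\ \Psi(T\bar{\mathbf x}^K)\big\}\le\frac1K\Big(\Theta+\sum_{k=1}^K\big(\delta_k+2\Psi(w^k)\big)\Big),$$

*where, with $u^0=\Sigma^{-1}\mathbf y^0-T(\mathbf x^0-\mathbf x^*)$,*

$$\Theta=\tfrac12\|\mathbf x^0-\mathbf x^*\|_H^2+\sum_{j=0}^N\frac{\kappa_j}2\Big(\|u_j^0\|+\frac{2\|y_j^*\|}{\kappa_j}\Big)^2.$$

*(b) If $H\succ L$ and $\sum_k(\delta_k+d_S(w^k))<\infty$, then $(\mathbf x^k,\mathbf y^k)$ converges to a KKT pair.*

A block with $w_j^k=\mathcal P_{S_j}(v_j^k)$ contributes no error, because then $w_j^k\in S_j$ and $\langle y_j^k,s_j-w_j^k\rangle\le0$ for all $s_j\in S_j$.

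The next statement is Theorem 1.1 of [1]. Sections 2 and 3 do not use it.

**Theorem 1.2.** *Let $h$ be proper, closed and convex, and let $\mathcal L(\mathbf x,\mathbf y)=\Phi(\mathbf x)+\langle T\mathbf x,\mathbf y\rangle-h(\mathbf y)$. Generate $\mathbf x^k$ by (2a), and let $\mathbf y^k$ minimize*

$$h(\mathbf y)-\langle T(2\mathbf x^k-\mathbf x^{k-1}),\mathbf y\rangle+\tfrac12\|\mathbf y-\mathbf y^{k-1}\|_{\Sigma^{-1}}^2 .$$

*If $\bar Q=\begin{bmatrix}D-L&-T^\top\\-T&\Sigma^{-1}\end{bmatrix}\succeq0$, then for all $\mathbf x\in\operatorname{dom}\Phi$, $\mathbf y\in\operatorname{dom}h$ and $K\ge1$,*

$$\mathcal L(\bar{\mathbf x}^K,\mathbf y)-\mathcal L(\mathbf x,\bar{\mathbf y}^K)\le\frac1K\Big(\tfrac12\|\mathbf x-\mathbf x^0\|_D^2+\tfrac12\|\mathbf y-\mathbf y^0\|_{\Sigma^{-1}}^2-\langle T(\mathbf x-\mathbf x^0),\mathbf y-\mathbf y^0\rangle\Big).$$

*If $\bar Q\succ0$ and $\mathcal L$ has a saddle point, then the iterates, and hence their averages, converge to a saddle point.*

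## 2 Static Network Topology

Fix a connected graph $(\mathcal N,\mathcal E)$ with degrees $d_i$, and let $M\mathbf x=[x_i-x_j]_{(i,j)\in\mathcal E}$. In this section $A_0=M$ and $S_0=\{0\}$.

> **Algorithm DPDA-S** [1]. Take any $\mathbf x^0$, and set $\theta^0=0$ and $\mathbf s^0=\mathbf x^0$. For $k\ge1$, agent $i$ computes:
>
> 1. $x_i^k=\operatorname{prox}_{\tau_i\rho_i}\Big(x_i^{k-1}-\tau_i\big(\nabla f_i(x_i^{k-1})+A_i^\top\theta_i^{k-1}+\gamma\sum_{j\sim i}(s_i^{k-1}-s_j^{k-1})\big)\Big)$;
> 2. $s_i^k=s_i^{k-1}+2x_i^k-x_i^{k-1}$;
> 3. $\theta_i^k$ by (3).

With $\lambda^k=\gamma M\mathbf s^k$, this is (2) with $w^k=\mathcal P_S(v^k)$.

**Lemma 2.1.** *We have $H\succeq L$ if*

$$\frac1{\tau_i}-L_i-2\gamma d_i\ge\kappa_i\|A_i\|^2\quad\text{for all }i\in\mathcal N, \tag{6}$$

*and $H\succ L$ if all these inequalities are strict.*

*Proof.* Since $\|x_i-x_j\|^2\le2\|x_i\|^2+2\|x_j\|^2$, we have $\|T\mathbf x\|_\Sigma^2\le\sum_i(2\gamma d_i+\kappa_i\|A_i\|^2)\|x_i\|^2$. ∎

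The bounds for both algorithms contain the quantity

$$\Theta_0=\sum_{i\in\mathcal N}\Big(\frac1{\tau_i}\|x_i^0-x_i^*\|^2+\frac4{\kappa_i}\|\theta_i^*\|^2\Big).$$

**Theorem 2.2.** *Let Assumption 1.1 and (6) hold. For every KKT pair and every $K\ge1$, the iterates of DPDA-S satisfy*

$$|\Phi(\bar{\mathbf x}^K)-\Phi(\mathbf x^*)|\le\frac{\Theta_1}K,\qquad\|\lambda^*\|\,\|M\bar{\mathbf x}^K\|+\sum_{i\in\mathcal N}\|\theta_i^*\|\,d_{\mathcal K_i}(A_i\bar x_i^K-b_i)\le\frac{\Theta_1}K,$$

*where $\Theta_1=\Theta_0+\frac2\gamma\|\lambda^*\|^2-\frac\gamma2\|M\mathbf x^0\|^2$. If (6) is strict for all $i$, then $(\mathbf x^k,\theta^k)$ and its averages converge to $(\mathbf 1\otimes\hat x,\hat\theta)$, where $(\hat x,\hat\theta)$ is a primal-dual solution of (1).*

## 3 Dynamic Network Topology

Now suppose that every $\operatorname{dom}\rho_i$ lies in the ball of radius $B$ about the origin. Define

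$$\tilde C=\{\mathbf 1\otimes x:x\in\mathbb R^n\},\qquad\mathcal B=\{\mathbf x:\|x_i\|\le B\text{ for all }i\},\qquad C=\tilde C\cap\mathcal B.$$

In this section $A_0=I$ and $S_0=C$. Communication round $t$ multiplies the agents' vectors by a matrix $V^t\in\mathbb R^{N\times N}$, acting blockwise.

**Assumption 3.1.** Each $V^t$ is doubly stochastic. For a fixed $\zeta\in(0,1)$, its entries are at least $\zeta$ on the diagonal and on the edges present in round $t$, and are zero elsewhere. There are a connected graph on $\mathcal N$ and an integer $\omega\ge1$ such that each edge of this graph is present at least once in any $\omega$ consecutive rounds.

Put $J=\frac1N\mathbf 1\mathbf 1^\top$, $m=(N-1)\omega$, $\alpha=(1-\zeta^m)^{1/m}$ and $\Gamma_0=(1-\zeta^m)^{-1}$.

**Lemma 3.1.** *Under Assumption 3.1, a product $W$ of $q$ consecutive matrices $V^t$ satisfies $\|W-J\|\le\Gamma_0\alpha^{q+1}$.*

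> **Algorithm DPDA-D** [1]. Take any $\mathbf x^0$, and set $\theta^0=0$ and $\mu^0=0$. For $k\ge1$:
>
> 1. Each agent sets $x_i^k=\operatorname{prox}_{\tau_i\rho_i}\Big(x_i^{k-1}-\tau_i\big(\nabla f_i(x_i^{k-1})+A_i^\top\theta_i^{k-1}+\mu_i^{k-1}\big)\Big)$.
> 2. Each agent computes $\theta_i^k$ by (3).
> 3. The agents apply the next $q_k$ rounds to $v_0^k=\mu^{k-1}/\gamma+2\mathbf x^k-\mathbf x^{k-1}$, obtaining $W_kv_0^k$.
> 4. They set $\mu^k=\gamma\big(v_0^k-\mathcal P_{\mathcal B}(W_kv_0^k)\big)$.

This is (2) with $y_0^k=\mu^k$ and $w_0^k=\mathcal P_{\mathcal B}(W_kv_0^k)$.

**Theorem 3.2.** *Let the domains be bounded as above, let Assumptions 1.1 and 3.1 hold, and suppose*

$$\frac1{\tau_i}-L_i-\gamma\ge\kappa_i\|A_i\|^2\quad\text{for all }i\in\mathcal N. \tag{7}$$

*Suppose also that $\sum_kk^2\alpha^{q_k}<\infty$, as is the case for $q_k=\lceil k^{1/p}\rceil$ with any real $p\ge1$. For every KKT pair and every $K\ge1$, the iterates of DPDA-D satisfy*

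$$|\Phi(\bar{\mathbf x}^K)-\Phi(\mathbf x^*)|\le\frac{\Theta_2+\Theta_3(K)}K,$$

$$\|\lambda^*\|\,d_{\tilde C}(\bar{\mathbf x}^K)+\sum_{i\in\mathcal N}\|\theta_i^*\|\,d_{\mathcal K_i}(A_i\bar x_i^K-b_i)\le\frac{\Theta_2+\Theta_3(K)}K.$$

*Here $R=\max\{\sqrt NB,\|\mathbf x^0\|\}$,*

$$\Theta_2=\Theta_0+\tfrac2\gamma\|\lambda^*\|^2+2\|\lambda^*\|\,\|\mathbf x^0-\mathbf x^*\|,\qquad\Theta_3(K)=8\Gamma_0\sum_{k=1}^K\alpha^{q_k+1}\big(\gamma R^2(2k^2+k)+R\|\lambda^*\|k\big),$$

*and $\sup_K\Theta_3(K)<\infty$. If (7) is strict for all $i$, then $(\mathbf x^k,\theta^k)$ and its averages converge to $(\mathbf 1\otimes\hat x,\hat\theta)$, where $(\hat x,\hat\theta)$ is a primal-dual solution of (1).*

**Remark 3.1.** The constants $\Theta_1$ and $\Theta_2$ are those derived in the appendix of [1]. The error term derived there is

$$8N^2B^2\Gamma\sum_{k=1}^K\alpha^{q_k}\Big[2\gamma k^2+\Big(\gamma+\frac{\|\lambda^*\|}{\sqrt NB}\Big)k\Big],$$

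where $\Gamma=2(1+\zeta^{-m})\Gamma_0$ is the mixing constant of [10]. For $\|\mathbf x^0\|\le\sqrt NB$, our $\Theta_3(K)$ is this expression multiplied by $\alpha\Gamma_0/(N\Gamma)<1$. The spare factor $\alpha$ also covers a schedule $\lceil k^{1/p}\rceil$ counted from $k=0$.

Estimate (53) in that appendix tacitly uses $\|\mathbf x^0\|\le\sqrt NB$ at the first iteration. For larger $\mathbf x^0$ we prove the same rate and convergence with $R=\|\mathbf x^0\|$. We do not claim the expression above in that case.

**Remark 3.2.** In [1], a saddle point is taken to follow from a primal-dual solution $(x^*,\theta^*)$ of (1) with zero duality gap. This is valid whenever the subdifferential sum rule holds, for example if the relative interiors of the sets $\operatorname{dom}\rho_i$ have a common point. There are then $g_i\in\partial\Phi_i(x^*)$ such that $\xi=-[g_i+A_i^\top\theta_i^*]_{i\in\mathcal N}$ lies in $\tilde C^\perp=\operatorname{range}M^\top$. Any solution of $A_0^\top\lambda^*=\xi$ completes a KKT pair in either setting.

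Without such a qualification, the multiplier $\lambda^*$ in the bounds need not exist. An example is given by the indicators of two externally tangent discs, with a linear cost along their common tangent. This is why we state Assumption 1.1 directly.

## 4 Appendix

### 4.1 Proof of Theorem 1.1

Fix a reference point $\mathbf x\in\operatorname{dom}\Phi$, and put

$$a^k=\mathbf x^k-\mathbf x,\qquad u^k=\Sigma^{-1}\mathbf y^k-Ta^k.$$

By (2b), the vector $u^k$ accumulates the residuals:

$$u^k-u^{k-1}=T\mathbf x^k-w^k. \tag{8}$$

Define

$$E_k=\tfrac12\|a^k\|_H^2+\tfrac12\|u^k\|_\Sigma^2,\qquad r_k=\tfrac12\|\mathbf x^k-\mathbf x^{k-1}\|_{H-L}^2+\tfrac12\|T\mathbf x^k-w^k\|_\Sigma^2 .$$

All four terms are nonnegative when $H\succeq L$.

**Lemma 4.1.** *For any choice of the vectors $w^k$ in (2),*

$$\Phi(\mathbf x^k)-\Phi(\mathbf x)+\langle\mathbf y^k,w^k-T\mathbf x\rangle\le E_{k-1}-E_k-r_k.$$

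*Proof.* By (2a), the vector $D(\mathbf x^{k-1}-\mathbf x^k)-\nabla f(\mathbf x^{k-1})-T^\top\mathbf y^{k-1}$ belongs to $\partial\rho(\mathbf x^k)$. Convexity and smoothness of $f$ give

$$f(\mathbf x^k)-f(\mathbf x)\le\langle\nabla f(\mathbf x^{k-1}),a^k\rangle+\tfrac12\|\mathbf x^k-\mathbf x^{k-1}\|_L^2 .$$

Adding the subgradient inequality for $\rho$, we obtain

$$\Phi(\mathbf x^k)-\Phi(\mathbf x)+\langle\mathbf y^{k-1},Ta^k\rangle\le\langle a^{k-1}-a^k,a^k\rangle_D+\tfrac12\|\mathbf x^k-\mathbf x^{k-1}\|_L^2. \tag{9}$$

Substituting $\mathbf y^l=\Sigma(u^l+Ta^l)$ for $l=k-1,k$, and $w^k-T\mathbf x=Ta^k+u^{k-1}-u^k$, gives the identity

$$\langle\mathbf y^k,w^k-T\mathbf x\rangle-\langle\mathbf y^{k-1},Ta^k\rangle=\langle u^{k-1}-u^k,u^k\rangle_\Sigma-\langle T(a^{k-1}-a^k),Ta^k\rangle_\Sigma .$$

Add it to (9). The right side becomes

$$\langle a^{k-1}-a^k,a^k\rangle_H+\langle u^{k-1}-u^k,u^k\rangle_\Sigma+\tfrac12\|\mathbf x^k-\mathbf x^{k-1}\|_L^2 .$$

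This equals $E_{k-1}-E_k-r_k$, by (8) and the identity $2\langle b-a,a\rangle=\|b\|^2-\|a\|^2-\|b-a\|^2$. ∎

Now fix a KKT pair and take $\mathbf x^*$ as the reference point. The lemma and (5) with $s=T\mathbf x^*$ give the upper bound

$$\Phi(\mathbf x^k)-\Phi(\mathbf x^*)\le E_{k-1}-E_k-r_k+\delta_k. \tag{10}$$

Conditions (4) with $s=\mathcal P_S(w)$, and Cauchy–Schwarz in each block, give the lower bound

$$\Phi(\mathbf x)-\Phi(\mathbf x^*)\ge-\langle\mathbf y^*,T\mathbf x-w\rangle-\Psi(w)\quad\text{for all }\mathbf x,w. \tag{11}$$

**Part (a).** Write $\Delta=\Phi(\bar{\mathbf x}^K)-\Phi(\mathbf x^*)$ and $\psi=\Psi(T\bar{\mathbf x}^K)$. Summing (10) and using convexity of $\Phi$ yields

$$K\Delta+\tfrac12\|u^K\|_\Sigma^2\le E_0+\sum_{k=1}^K\delta_k. \tag{12}$$

Summing (8) gives $T\bar{\mathbf x}^K=\bar w^K+(u^K-u^0)/K$. Each $d_{S_j}$ is convex and 1-Lipschitz, so

$$2K\psi\le\sum_{j=0}^N2\|y_j^*\|\big(\|u_j^K\|+\|u_j^0\|\big)+2\sum_{k=1}^K\Psi(w^k).$$

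Add this to (12), and use $2\|y_j^*\|\|u_j^K\|\le\frac{\kappa_j}2\|u_j^K\|^2+\frac2{\kappa_j}\|y_j^*\|^2$. The terms in $u^K$ cancel, leaving

$$K(\Delta+2\psi)\le\Theta+\sum_{k=1}^K\big(\delta_k+2\Psi(w^k)\big).$$

Finally, (11) with $\mathbf x=\bar{\mathbf x}^K$ and $w=T\bar{\mathbf x}^K$ says that $\Delta\ge-\psi$. Hence $\max\{|\Delta|,\psi\}\le\Delta+2\psi$, which proves (a).

**Part (b).** For $\mathbf z=(\mathbf x,\mathbf y)$, let

$$U(\mathbf z)=\tfrac12\|\mathbf x\|_H^2+\tfrac12\|\Sigma^{-1}\mathbf y-T\mathbf x\|_\Sigma^2 .$$

This quadratic form is positive definite because $H\succ0$. Moreover, $U(\mathbf z^k-\mathbf z^*)$ differs from $E_k-\langle\mathbf y^*,u^k\rangle$ by a constant independent of $k$. Thus (8), (10) and (11) at $(\mathbf x^k,w^k)$ give, for every KKT pair $\mathbf z^*$,

$$U(\mathbf z^k-\mathbf z^*)+r_k\le U(\mathbf z^{k-1}-\mathbf z^*)+c_k, \tag{13}$$

where $c_k=\delta_k+\Psi(w^k)$ is summable.

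It follows that $\{\mathbf z^k\}$ is bounded and $r_k\to0$. Hence $\mathbf x^k-\mathbf x^{k-1}\to0$ and $T\mathbf x^k-w^k\to0$. By (2b), also $\mathbf y^k-\mathbf y^{k-1}\to0$.

Let $\hat{\mathbf z}$ be the limit of a subsequence. Along it, (9) and lower semicontinuity of $\Phi$ give (4a) for $\hat{\mathbf z}$. Likewise, (5) and $d_S(w^k)\to0$ give (4b). So $\hat{\mathbf z}$ is a KKT pair, and (13) applies to it:

$$\sup_{l\ge k}U(\mathbf z^l-\hat{\mathbf z})\le U(\mathbf z^k-\hat{\mathbf z})+\sum_{l>k}c_l .$$

The right side tends to zero along the subsequence. Therefore $\mathbf z^k\to\hat{\mathbf z}$. ∎

### 4.2 Proof of Theorem 1.2

We have $\mathbf z^\top\bar Q\mathbf z=\|\mathbf x\|_{H-L}^2+\|\Sigma^{-1}\mathbf y-T\mathbf x\|_\Sigma^2$. The two hypotheses on $\bar Q$ therefore mean $H\succeq L$ and $H\succ L$.

The dual step is (2b) with $w^k\in\partial h(\mathbf y^k)$, so $h(\mathbf y^k)-h(\mathbf y)\le\langle w^k,\mathbf y^k-\mathbf y\rangle$. Together with Lemma 4.1 and (8), this gives

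$$\mathcal L(\mathbf x^k,\mathbf y)-\mathcal L(\mathbf x,\mathbf y^k)\le E_{k-1}-E_k-r_k+\langle\mathbf y,u^k-u^{k-1}\rangle=U(\mathbf z^{k-1}-\mathbf z)-U(\mathbf z^k-\mathbf z)-r_k .$$

Summation and Jensen's inequality bound the ergodic gap by $U(\mathbf z^0-\mathbf z)/K$, which expands to the stated expression.

When $\mathbf z$ is a saddle point, the left side is nonnegative, so (13) holds with $c_k=0$. The argument after (13) then applies with (4b) replaced by $T\hat{\mathbf x}\in\partial h(\hat{\mathbf y})$. This inclusion is the limit of $w^k\in\partial h(\mathbf y^k)$, and together with (4a) it says that $\hat{\mathbf z}$ is a saddle point. ∎

### 4.3 Proof of Theorem 2.2

By Lemma 2.1, Theorem 1.1 applies. All projections are exact, so $\delta_k=0$ and $w^k\in S$. It remains to bound $\Theta$ and to identify the limit.

Write $a=\mathbf x^0-\mathbf x^*$. Since $\theta^0=0$, we have $u_i^0=-A_ia_i$ for $i\in\mathcal N$. The $i$th summand of $\Theta$ is therefore at most $\kappa_i\|A_ia_i\|^2+\frac4{\kappa_i}\|\theta_i^*\|^2$. Expanding $\|a\|_H^2$ and using $\kappa_i\|A_i\|^2\le1/\tau_i$, we get

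$$\Theta\le\Theta_0-\frac\gamma2\|A_0a\|^2+\frac\gamma2\Big(\|u_0^0\|+\frac{2\|\lambda^*\|}\gamma\Big)^2. \tag{14}$$

For DPDA-S we have $A_0a=M\mathbf x^0$ and $u_0^0=0$, so the right side is $\Theta_1$.

Under strict step-sizes, the iterates converge to a KKT pair $(\hat{\mathbf x},\hat{\mathbf y})$. By (4b), $\hat{\mathbf x}=\mathbf 1\otimes\hat x$ with $\hat x$ feasible for (1), and $\hat\theta_i\in\mathcal K_i^\circ$. For any $\mathbf x=\mathbf 1\otimes x\in\operatorname{dom}\Phi$, apply (4) with $s=(A_0\mathbf x,b_1,\dots,b_N)\in S$. This gives

$$\sum_{i\in\mathcal N}\big(\Phi_i(x)+\langle\hat\theta_i,A_ix-b_i\rangle\big)\ge\sum_{i\in\mathcal N}\Phi_i(\hat x).$$

By weak duality, $(\hat x,\hat\theta)$ is a primal-dual solution of (1). ∎

### 4.4 Proof of Lemma 3.1

In $m$ consecutive rounds one can travel from any node to any other, crossing at most one edge in each window of $\omega$ rounds and waiting otherwise. So every entry of a product $P$ of $m$ consecutive matrices is at least $\zeta^m$. Hence $P=\zeta^mJ+(1-\zeta^m)P'$ with $P'$ doubly stochastic.

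Every doubly stochastic matrix preserves $\mathbf 1^\perp$ and has norm at most one. Each group of $m$ rounds therefore contracts $\mathbf 1^\perp$ by the factor $1-\zeta^m$. Since $W-J=W(I-J)$, we conclude that

$$\|W-J\|\le(1-\zeta^m)^{\lfloor q/m\rfloor}\le\Gamma_0\alpha^{q+1}.\qquad∎$$

### 4.5 Proof of Theorem 3.2

Here $H-L$ is block diagonal, with blocks $(1/\tau_i-L_i-\gamma)I-\kappa_iA_i^\top A_i$. So (7) gives $H\succeq L$, and its strict form gives $H\succ L$. In (14) we now have $A_0a=a$ and $u_0^0=-a$, so $\Theta\le\Theta_2$.

Only block $0$ is inexact. The vectors $\mathbf x^k$, $w_0^k$ and all points of $C$ have norm at most $R$. Induction in (2b) therefore gives $\|\mu^k\|\le4\gamma Rk$ and $\|v_0^k\|\le4Rk$.

Let $\pi^k=\mathcal P_{\mathcal B}(Jv_0^k)$ and $e^k=w_0^k-\pi^k$. Since $J$ is the orthogonal projection onto $\tilde C$ and $\mathcal P_{\mathcal B}$ maps $\tilde C$ into $C$, we have $\pi^k=\mathcal P_C(v_0^k)$. Nonexpansiveness of $\mathcal P_{\mathcal B}$ and Lemma 3.1 give

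$$d_C(w_0^k)\le\|e^k\|\le4Rk\,\Gamma_0\alpha^{q_k+1}.$$

For $s\in C$, the relation $\mu^k=\gamma(v_0^k-\pi^k-e^k)$ yields

$$\langle\mu^k,s-w_0^k\rangle=\gamma\langle v_0^k-\pi^k,s-\pi^k\rangle-\langle e^k,\mu^k+\gamma(s-\pi^k)\rangle\le\gamma R(4k+2)\|e^k\|,$$

because the first term after the equality is nonpositive. Thus (5) holds with $\delta_k=\gamma R(4k+2)\|e^k\|$, and

$$\sum_{k=1}^K\big(\delta_k+2\Psi(w^k)\big)\le\sum_{k=1}^K\big(\gamma R(4k+2)+2\|\lambda^*\|\big)\|e^k\|\le\Theta_3(K).$$

Since $d_{\tilde C}\le d_C$, Theorem 1.1(a) gives both bounds.

The condition $\sum_kk^2\alpha^{q_k}<\infty$ makes $\Theta_3$ bounded and $\delta_k+d_S(w^k)$ summable. It holds for $q_k=\lceil k^{1/p}\rceil$ because $\alpha^{k^{1/p}}=O(k^{-4})$. Under strict step-sizes, Theorem 1.1(b) gives convergence to a KKT pair. The last paragraph of Section 4.3 identifies the limit, since every consensus vector in $\operatorname{dom}\Phi$ lies in $C$. ∎
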